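# A Short Proof of Instance-Optimality for Private KL Distribution Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye, Feldman and Talwar showed that a discrete distribution can be estimated in KL divergence, under differential privacy, with error within a constant factor of the minimax error over a small additive neighborhood of that distribution. We give a short, self-contained proof for the same private estimator and the same neighborhood size. The upper bound comes from one deterministic inequality, which compares the estimator with an oracle that shrinks all low counts by a fixed factor. The lower bound comes from one lemma about a single symbol. The same two arguments also cover non-private estimation.

## 1 Introduction

KL divergence heavily penalizes an estimate that gives too little mass to a symbol. A good estimator must therefore decide how much mass to reserve for symbols it has rarely or never seen. Privacy makes this decision harder, because noise hides small counts.

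**Definition 1.1 (Differential Privacy [DMNS06]).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(x)\in E]\le e^\varepsilon\Pr[\mathcal A(x')\in E]+\delta$ for every event $E$, whenever $x'$ arises from $x$ by adding or removing one sample. We write $\varepsilon$-DP when $\delta=0$.

**Problem Setting.** Fix $d\ge2$ and $n\ge1$, and let $\Delta(d)$ be the set of distributions on $[d]$. An estimator sees a histogram $x\sim\mathrm{Poi}(np)$ of independent Poisson counts and returns an element of $\Delta(d)$. Its error is
$$\mathrm{risk}(\mathcal A,p)=\mathbb E\,\mathrm{KL}(p,\mathcal A(x)).$$
We write $a(I)=\sum_{i\in I}a_i$, and $\lesssim$ hides absolute constants only.

**Instance-optimality.** Following [FMST24, YFT25], we compete with estimators that are told a neighborhood $N(p)$ of the true distribution:
$$\mathrm{lower}(p,n,N)=\inf_{\mathcal A}\sup_{q\in N(p)}\mathrm{risk}(\mathcal A,q).$$
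Restricting the infimum to $(\varepsilon,\delta)$-DP estimators defines $\mathrm{lower}_{\varepsilon,\delta}$. The main theorem of Ye, Feldman and Talwar [YFT25] says that their private "sampling twice" estimator matches such a benchmark at every $p$.

**Our Main Contribution.** We reprove that theorem (Theorem 3.1) for all $n$, $d$, $\varepsilon$ and $\delta\le\varepsilon$. We also obtain its non-private companion (Theorem 2.2), where the neighborhood size stated in [YFT25] requires a small change to the estimator. We do not revisit their separate results on minimax rates and on the necessity of the neighborhood size.

### 1.1 Technical Contributions

**Comparing with a fixed shrinkage factor.** The private estimator uses noisy counts to select a set $L$ of rare symbols, and then normalizes the same counts over $L$. The analysis in [YFT25] conditions on $L$. It needs lemmas on the conditional bias of thresholded noise, three separate error lemmas, and a final step that removes $L$ from the bound. We observe that the normalized counts do as well as *any* rescaling of them, up to the error in their total mass (Lemma D.1). After choosing a deterministic rescaling, we never condition a count on its own selection.

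**Assouad's method, one symbol at a time.** The lower bounds in [YFT25] use two generalized Assouad theorems, two packing lemmas and four separate applications. We write KL as a sum of nonnegative losses, one per symbol. If the output cannot tell two values of $q_i$ apart, then symbol $i$ costs at least half of what it would cost without data (Lemma A.2). Privacy enters only through a Lipschitz constant, so one theorem gives both the private and the non-private lower bound.

### 1.2 Other Related Works

The closest work is [YFT25], and we know of no other proof of its theorem. The neighborhoods and the sampling-twice estimators are theirs, and the latter build on Good–Turing estimation [Goo53]. Our hard instances adapt their two constructions: paired perturbations, and spikes hidden among rare symbols.

Lemma A.2 is a variant of Assouad's argument [Ass83, Yu97]. It uses the fact that the mean minimizes an expected Bregman divergence [BMDG05]. Private lower bounds via total variation stability and couplings appear in [BD14, ASZ21]. The coordinatewise form of KL is standard. Mourtada [Mou25] uses it to analyze adaptive smoothing without privacy.

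## 2 Instance-Optimality for Non-DP Estimation

**Neighborhood Choices.** Fix $p\in\Delta(d)$ and $t\ge1$. For $r>0$ let $S_r=\{i:p_i\le r\}$, and define
$$N_{\le r}(p)=\big\{q\in\Delta(d):\ \|q-p\|_\infty\le r,\ \ q(S_r)\le\max\{r,p(S_r)\}\big\},$$
$$N_{\rm stat}(p)=\big\{q\in\Delta(d):\ |q_i-p_i|\le\sqrt{p_i/n}\ \text{ for all } i,\ \ q_i=p_i\ \text{ for } i\in S_{t/n}\big\}.$$
The first is the additive neighborhood of [YFT25]. The second is a subset of their $N_{\rm stat}$, which only strengthens the results.

**Per-Instance Lower Bounds.** All bounds pass through one explicit rate. Let $F(a,b)=a\ln(1+b/a)$. Given a scale $h\ge1/n$, put
$$S=S_{th},\qquad s=|S|,\qquad m=\max\{p(S),h\},\qquad g_i=\frac1n+\frac{h^2}{p_i},$$
$$\Phi=F(m,hs),\qquad R=\Phi+\sum_{i\notin S}g_i. \tag{1}$$
The function $F$ increases in both arguments and is homogeneous of degree one. It satisfies $(\ln2)\min\{a,b\}\le F(a,b)\le b$. Consequently
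$$h\,\mathbf 1_{s\ge1}+\sum_{i\in S}\min\{p_i,h\}\ \le\ 2\min\{m,hs\}\ \lesssim\ \Phi. \tag{2}$$

Let $\mathcal A_q$ be the law of $\mathcal A(x)$ for $x\sim\mathrm{Poi}(nq)$. Call $\mathcal A$ *$h$-stable* if
$$\mathrm{TV}(\mathcal A_q,\mathcal A_{q'})\le 2\|q-q'\|_1/h\qquad\text{for all } q,q'\in\Delta(d).$$
Every estimator is $\frac1n$-stable (Lemma A.1). We prove the following in Appendix C.

**Theorem 2.1 (Lower Bound).** Let $t\ge1$ and $1/n\le h\le1$. For every $h$-stable estimator $\mathcal A$ and every estimator $\mathcal A'$,
$$R\lesssim\sup_{q\in N_{\le th}(p)}\mathrm{risk}(\mathcal A,q)+\sup_{q\in N_{\rm stat}(p)}\mathrm{risk}(\mathcal A',q).$$

### 2.1 The "Sampling Twice" Estimator

Each estimator below computes a set $L\subseteq[d]$, an estimate $c>0$ of $p(L)$, and positive vectors $u,v$. It returns $w/w([d])$, where
$$w_i=\begin{cases}c\,u_i/u(L)& i\in L,\\ v_i& i\notin L.\end{cases} \tag{3}$$
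Sending each sample to one of two parts by a fair coin gives independent histograms $x,x'\sim\mathrm{Poi}(np/2)$.

> **Algorithm 1 (Non-DP, [YFT25]).** Use (3) with
> $$L=\{i:x_i=0\},\qquad c=\tfrac2n\max\{x'(L),1\},\qquad u_i=v_i=\tfrac2n\max\{x_i',1\}.$$

> **Algorithm 1′ (Uneven split).** Let $\beta=1/(2+\ln d)$, and split the data instead into $x\sim\mathrm{Poi}((1-\beta)np)$ and $x'\sim\mathrm{Poi}(\beta np)$. Use (3) with
> $$L=\{i:x_i=0\},\qquad c=\frac{\max\{x'(L),1\}}{\beta n},\qquad u_i=v_i=\frac{\max\{x_i,1\}}{(1-\beta)n}.$$

**Theorem 2.2 (Non-DP Instance-Optimality).** Let $t\ge1$. For every $p\in\Delta(d)$, the bound
$$\mathrm{risk}(\mathcal A,p)\lesssim\mathrm{lower}(p,n,N_{\rm stat})+\mathrm{lower}(p,n,N_{\le t/n})$$
holds for Algorithm 1 if $te^{-t/2}\le1/\ln d$, and for Algorithm 1′ if $te^{-t}\le1/\ln d$.

### 2.2 Comparison to the Prior Statement

In [YFT25, Appendix E.2], the condition $te^{-t}\le1/\ln d$ is stated for Algorithm 1. The proof there takes $\Pr[x_i=0]$ to be $e^{-np_i}$, whereas for a half-sample it is $e^{-np_i/2}$. Remark D.3 shows that this difference matters. Algorithm 1′ is included only to recover the stated neighborhood size. The private theorem is unaffected.

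## 3 DP Instance-Optimality

**Per-Instance Lower Bounds.** An $(\varepsilon,\delta)$-DP estimator with $\delta\le\varepsilon$ is $\frac1{n\varepsilon}$-stable (Lemma A.1). So Theorem 2.1 already contains the private lower bound, at the scale
$$h=\frac1{n\min\{\varepsilon,1\}}.$$

### 3.1 The Private "Sampling Twice" Estimator

> **Algorithm 2 ($\varepsilon$-DP, [YFT25]).** Split the data by fair coins into $x$ and $x'$. With independent noises $z_0,z_i,z_i'\sim\mathrm{Lap}(1/\varepsilon)$, let
> $$y_i=\tfrac2n\max\{x_i+z_i,\,nh\},\qquad y_i'=\tfrac2n\max\{x_i'+z_i',\,nh\}.$$
> Use (3) with
> $$L=\{i:y_i\le8h\ln d\},\qquad c=\tfrac2n\max\{x'(L)+z_0,\,nh\},\qquad u=y,\qquad v=\tfrac12(y+y').$$

This is the estimator analyzed in [YFT25, Appendix G], with all weights multiplied by $2/n$. As in that analysis, $c$ plays no role when $L$ is empty.

**Theorem 3.1 (Main Theorem).** Let $\varepsilon>0$, $0\le\delta\le\varepsilon$ and $t=24\ln d$. Algorithm 2 is $\varepsilon$-DP, and for every $p\in\Delta(d)$ it satisfies
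$$\mathrm{risk}(\mathcal A,p)\lesssim\mathrm{lower}(p,n,N_{\rm stat})+\mathrm{lower}(p,n,N_{\le t/n})+\mathrm{lower}_{\varepsilon,\delta}(p,n,N_{\le t/(n\varepsilon)}).$$

The proof is in Appendix D. The theorem implies the formal statement in [YFT25, Appendix G.2], whose right side has a fourth nonnegative term.

It also implies the version in their main text, with benchmark $\mathrm{lower}_{\varepsilon,\delta}(p,n,N_+\cup N_{\le t/(n\varepsilon)})$, because their neighborhood $N_+$ contains $N_{\le t/n}$ and our $N_{\rm stat}$. Here we read the radius of $N_+$ as $\max\{t/n,\sqrt{p_i/n}\}$. It is printed with a minimum, but their discussion and proofs require the maximum.

## 4 Conclusion

With or without privacy, instance-optimality follows by comparing both the estimator and the benchmark with the rate (1). Privacy changes the scale $h$ in this rate, and the threshold determines the neighborhood size $t$. We have not tried to optimize constants.

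## A Tools for Lower Bounds

Let $D(a,y)=a\ln(a/y)-a+y$, with $D(0,y)=y$. It is nonnegative and convex in $y$, and $\mathrm{KL}(p,q)=\sum_iD(p_i,q_i)$. We use
$$D(a,y)\le\frac{(a-y)^2}{y},\qquad\text{and}\qquad\frac{(a-y)^2}{2y}\le D(a,y)\le y\quad\text{if }a\le y. \tag{4}$$
The upper bounds follow from $\ln\xi\le\xi-1$. The lower bound follows by Taylor expansion at $a=y$, since $\partial_a^2D=1/a\ge1/y$.

**Lemma A.1 (Stability).** Every estimator is $\frac1n$-stable. Every $(\varepsilon,\delta)$-DP estimator with $\delta\le\varepsilon$ is $\frac1{n\varepsilon}$-stable.

*Proof.* Adding one sample moves the output law by at most $1$ in total variation. Under DP it moves it by at most $1-e^{-\varepsilon}+\delta\le2\varepsilon$. Couple $\mathrm{Poi}(nq_i)$ and $\mathrm{Poi}(nq_i')$ so that they differ by a $\mathrm{Poi}(n|q_i-q_i'|)$ variable. The two datasets then differ in $n\|q-q'\|_1$ samples on average. The claim follows from the triangle inequality and convexity of TV. ∎

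Fix an estimator $\mathcal A$ and a random $q\in\Delta(d)$. Call symbol $i$ *hidden* if $q_i$ takes exactly two values, and the two conditional laws of $q$ given $q_i$ have a coupling $(q',q'')$ under which $\mathrm{TV}(\mathcal A_{q'},\mathcal A_{q''})\le\frac12$ always holds.

**Lemma A.2 (Coordinatewise Assouad).**
$$\mathbb E_q\,\mathrm{risk}(\mathcal A,q)\ge\frac12\sum_{i\text{ hidden}}\mathbb E\,D(q_i,\mathbb Eq_i).$$

*Proof.* Let a hidden $q_i$ equal $a$ with probability $\pi$, and $a'$ otherwise. By convexity of TV, the two conditional laws $P,P'$ of $\mathcal A(x)_i$ have a common part $P\wedge P'$ of mass at least $\frac12$. Hence
$$\mathbb E\,D(q_i,\mathcal A(x)_i)\ge\int\big[\pi D(a,y)+(1-\pi)D(a',y)\big]\,d(P\wedge P')(y)\ge\frac12\min_y\mathbb E\,D(q_i,y).$$
The minimum is attained at $y=\mathbb Eq_i$. Sum over $i$, using $D\ge0$ for the symbols that are not hidden. ∎

## B A Lemma for Poisson and Laplace Random Variables

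**Lemma B.1 (Noisy Frequencies).** Let $n>0$, $h\ge1/n$ and $\rho\ge0$ be real. Let $X\sim\mathrm{Poi}(n\rho/2)$, and let $Z$ be independent Laplace noise of scale at most $nh$, possibly zero. Then $Y=\frac2n\max\{X+Z,nh\}$ satisfies:

- **(a)** $\Pr[Y<\rho/2]\lesssim(h/\rho)^3$ if $\rho>0$;
- **(b)** $\mathbb E\,D(\rho,Y)\lesssim\frac1n+\frac{h^2}{\max\{\rho,h\}}\le2h$;
- **(c)** $\mathbb EY^2\lesssim h^2$ and $\Pr[Y>8h\ln d]\lesssim d^{-2}$ if $\rho\le h$.

*Proof.* Put $\lambda=n\rho/2$, $b=nh$, $W=X+Z$ and $\gamma=\frac1{2b}\le\frac12$. We have $\mathbb Ee^{\pm\gamma W}\le\frac43\exp(\lambda(e^{\pm\gamma}-1))$. Since $e^{-\gamma}-1\le-\frac34\gamma$ and $e^\gamma-1\le2\gamma$, Markov's inequality gives
$$\Pr[W<\lambda/2]\le\tfrac43e^{-\lambda/(8b)},\qquad\Pr[W>4b\ln d]\le\tfrac43e^{\lambda/b}d^{-2}.$$
As $\lambda/b=\rho/(2h)$ and $4\ln d>1$, these prove (a) and the tail bound in (c).

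Next, $(\max\{W,b\}-\lambda)^2\le(W-\lambda)^2+b^2$, and the right side has mean at most $\lambda+3b^2$. Thus
$$\mathbb E(Y-\rho)^2\le2\rho/n+12h^2, \tag{5}$$
which completes (c). Finally, (4) and $Y\ge h$ give
$$D(\rho,Y)\le\frac{2(Y-\rho)^2}{\max\{\rho,h\}}+\frac{\rho^2}{h}\mathbf 1_{Y<\rho/2}.$$
The indicator vanishes unless $\rho>h$, so (b) follows from (5) and (a). ∎

## C Deferred Proof of the Per-Instance Lower Bound

*Proof of Theorem 2.1.* We apply Lemma A.2 to priors supported on the two neighborhoods.

**Small symbols.** We show that the first supremum is $\gtrsim\Phi$. Assume $s\ge1$, since otherwise $\Phi=0$. Let $k=\lceil s/3\rceil\le d/2$, and relabel so that $T=[k]$ consists of the $k$ heaviest symbols of $S$. Then $p(T)\ge p(S)/3$. Put
$$\eta=h/8,\qquad\ell=\min\big\{k,\ \max\{1,\lfloor p(T)/\eta\rfloor\}\big\}.$$
Draw a uniformly random $\ell$-element subset $J$ of $[2k]$, and set
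$$q_i=\eta\,\mathbf 1_{i\in J}\quad(i\in T),\qquad q_i=p_i+\big(p(T)-q(T)\big)\nu_i\quad(i\notin T),$$
where $\nu$ is a distribution on $[d]\setminus T$. On $T$, both $p_i$ and $q_i$ lie in $[0,th]$. The following choice of $\nu$ ensures $q\in N_{\le th}(p)$.

- If $p(T)\ge\eta$, take $\nu$ uniform. Then $q(T)\le p(T)$, and each symbol outside $T$ gains between $0$ and $p(T)/(d-k)\le th$. No symbol outside $S$ loses mass, so $q(S)\le p(S)$.
- If $p(T)<\eta$, take $\nu_i=p_i/(1-p(T))$. Now $\ell=1$, and $q_i=(1-q(T))\nu_i\ge0$ outside $T$. The total change outside $T$ is at most $\eta$, so $q(S)\le p(S)+\eta\le4\eta\le th$.

Every $i\in T$ is hidden from $\mathcal A$. Indeed, given $i\in J$, swap $i$ for a uniform element of $[2k]\setminus J$. This produces the law of $J$ given $i\notin J$, and moves $q$ by $2\eta=h/4$ in $\ell_1$.

With $\pi=\Pr[i\in J]=\ell/(2k)$, we have $\mathbb E\,D(q_i,\mathbb Eq_i)=\pi\eta\ln(1/\pi)$. So Lemma A.2 gives
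$$\mathbb E_q\,\mathrm{risk}(\mathcal A,q)\ge\frac{\ell\eta}4\ln\frac{2k}\ell\ge\frac14F(\ell\eta,k\eta).$$
Note that $k\eta\ge hs/24$. If $\ell=k$, then $F(\ell\eta,k\eta)\gtrsim hs\ge\Phi$. Otherwise $\ell\eta\ge\max\{\eta,p(T)/2\}\ge m/8$, and $F(\ell\eta,k\eta)\ge\Phi/24$.

**Large symbols.** Pair up the symbols outside $S$, leaving out the heaviest if their number is odd. For each pair $\{i,j\}$ with $p_i\le p_j$, draw an independent uniform sign $\sigma$ and set
$$(q_i,q_j)=(p_i+\sigma\zeta,\ p_j-\sigma\zeta).$$
All other coordinates stay as in $p$. Since $p_i>h\ge1/n$, both choices of $\zeta$ below are at most $p_i/2$. By (4), $\mathbb E\,D(q_i,p_i)\ge\zeta^2/(4p_i)$, and likewise for $j$.

- Take $\zeta=h/16$. Then $q\in N_{\le th}(p)$. Flipping a sign moves $q$ by $h/4$ in $\ell_1$, so paired symbols are hidden from $\mathcal A$. Each pair contributes $\gtrsim h^2/p_i+h^2/p_j$ to the first supremum.
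- Take $\zeta=\frac18\sqrt{p_i/n}$. Then $q\in N_{\rm stat}(p)$. If $q'$ is $q$ with one sign flipped, (4) gives
$$\mathrm{KL}\big(\mathrm{Poi}(nq),\mathrm{Poi}(nq')\big)=n\,\mathrm{KL}(q,q')\le2n\frac{(2\zeta)^2}{p_i/2}=\frac14.$$
By Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, paired symbols are hidden from $\mathcal A'$. Each pair contributes $\gtrsim1/n$ to the second supremum.

This accounts for the terms $g_i$ of all paired symbols. The term of an unpaired symbol is at most that of any paired one. If there is an unpaired symbol but no pair, then $s=d-1\ge1$, and its term is at most $2h\lesssim\Phi$ by (2). ∎

## D Deferred Proofs of the Per-Instance Upper Bounds

### D.1 One Bound for All Three Estimators

**Lemma D.1 (Free Rescaling).** For every nonempty $I\subseteq[d]$, every positive vector $u$ and all $c,\theta>0$,
$$\sum_{i\in I}D\Big(p_i,\frac{c\,u_i}{u(I)}\Big)\le D(p(I),c)+\sum_{i\in I}D(p_i,\theta u_i).$$

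*Proof.* The left side and $D(p(I),c)$ both depend on $c$ only through the summand $c-p(I)\ln c$. Their difference is therefore constant in $c$. Evaluate it at $c=\theta u(I)$ and use $D\ge0$. ∎

**Theorem D.2 (Upper Bound).** Let $t\ge1$ and $h\ge1/n$. Suppose an estimator of the form (3) has $u_i,v_i\ge h$ for all $i$, and

- **(U1)** $\mathbb E[D(p(L),c)\mid L]\lesssim h+R$;
- **(U2)** $\mathbb E\,D(p_i,u_i)+\mathbb E\,D(p_i,v_i)\lesssim g_i$ when $p_i>h$;
- **(U3)** $\mathbb Eu_i\lesssim h$ and $\mathbb E[v_i\mathbf 1_{i\notin L}]\lesssim p_i+h/d$ when $p_i\le h$;
- **(U4)** $p_i\Pr[i\in L]\ln d\lesssim g_i$ when $p_i>th$.

Then its risk at $p$ is $\lesssim R$.

*Proof.* Let $\theta=m/(m+hs)\le1$. Then
$$m\ln(1/\theta)=\Phi,\qquad1/\theta\le1+d,\qquad\theta hs\le\min\{m,hs\}.$$
From the definition of $D$,
$$D(p_i,\theta u_i)\le p_i\ln\frac1\theta+\begin{cases}D(p_i,u_i)&\text{if }p_i>h,\\ \theta u_i&\text{if }p_i\le h.\end{cases}$$
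Also $D(p_i,v_i)\le v_i$ if $p_i\le h$, by (4).

Lemma D.1, applied on $[d]$ to the vector $w$ with both scalars equal to $1$, gives $\mathrm{KL}(p,\mathcal A(x))\le\sum_iD(p_i,w_i)$. Applying it again on $L$, with our $\theta$, yields the deterministic inequality
$$\begin{aligned}\mathrm{KL}(p,\mathcal A(x))\le{}&\mathbf 1_{L\ne\emptyset}\,D(p(L),c)+p(L)\ln\frac1\theta\\&+\sum_{i:\,p_i>h}\big(D(p_i,u_i)+D(p_i,v_i)\big)+\sum_{i:\,p_i\le h}\big(\theta u_i+v_i\mathbf 1_{i\notin L}\big).\end{aligned}$$
Summing (U4) gives $\ln(1+d)\,\mathbb E\,p(L\setminus S)\lesssim R$. Using this and (2), we bound the expectations of the four terms.

1. By (U1), the first is $\lesssim R+h\Pr[L\ne\emptyset]\le R+h\mathbf 1_{s\ge1}+\mathbb E\,p(L\setminus S)\lesssim R$.
2. The second is at most $m\ln(1/\theta)+\ln(1+d)\,\mathbb E\,p(L\setminus S)\lesssim R$.
3. By (U2), the third is $\lesssim\sum_{p_i>h}g_i\le\sum_{i\notin S}g_i+2\sum_{i\in S}\min\{p_i,h\}\lesssim R$.
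4. By (U3), the fourth is $\lesssim\sum_{i\in S}\big(\theta h+\min\{p_i,h\}+h/d\big)\lesssim\Phi$. ∎

### D.2 Proof of Theorem 3.1

**Privacy.** For neighboring datasets, use the same splitting coins on the shared samples, and condition on all coins. If the extra sample goes to $x$, note that the output depends on $x$ only through $(x_i+z_i)_{i\in[d]}$. If it goes to $x'$, condition also on $(z_i)_{i\in[d]}$, which fixes $y$ and $L$. The output then depends on $x'$ only through $x'(L)+z_0$ and $(x_i'+z_i')_{i\notin L}$. In either case one Laplace-perturbed coordinate shifts by $1$, which changes densities by a factor of at most $e^\varepsilon$.

**Upper bound.** Lemma B.1 applies to each $y_i$ and $y_i'$. Since $L$ is independent of $(x',z_0)$, it also applies to $c$ given $L$, with $\rho=p(L)$.

Part (b) and convexity give (U1) and (U2). Part (c) gives (U3), because
$$\mathbb E[v_i\mathbf 1_{i\notin L}]\le\sqrt{\mathbb Ev_i^2\cdot\Pr[i\notin L]}\lesssim h/d.$$
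If $p_i>24h\ln d$, then $i\in L$ forces $y_i<p_i/2$. So part (a) gives
$$p_i\Pr[i\in L]\ln d\lesssim p_i\cdot\frac{h^3}{p_i^3}\cdot\frac{p_i}h\le g_i,$$
which is (U4). By Theorem D.2, $\mathrm{risk}(\mathcal A,p)\lesssim R$.

**Matching the lower bound.** Suppose $n\varepsilon\ge1$, so that $h\le1$. By Theorem 2.1 and Lemma A.1,
$$R\lesssim\mathrm{lower}(p,n,N_{\rm stat})+\begin{cases}\mathrm{lower}(p,n,N_{\le t/n})&\text{if }\varepsilon\ge1,\\ \mathrm{lower}_{\varepsilon,\delta}(p,n,N_{\le t/(n\varepsilon)})&\text{if }\varepsilon<1,\end{cases}$$
which proves the theorem in this case.

In the remaining case $h>1$, we have $N_{\le th}(p)=N_{\le t}(p)=\Delta(d)$, and every $(\varepsilon,\delta)$-DP estimator is $1$-stable. Theorem 2.1 at scale $1$ shows that the benchmark is $\gtrsim\ln(1+d)$. On the other hand, every weight $w_i$ is at least $4h^2/y([d])$, so
$$\mathrm{KL}(p,\mathcal A(x))\le\ln\frac{w([d])}{\min_iw_i}\le\ln\frac{y([d])}{2h}+\ln\frac{c+v([d])}{2h}.$$
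All masses are below $h$, so Lemma B.1(c) and Jensen's inequality bound the expectation by $O(\ln d)$. ∎

### D.3 Proof of Theorem 2.2

Take $h=1/n$. By Theorem 2.1, Lemma A.1 and Theorem D.2, it suffices to check (U1)–(U4). Write $\xi=np_i$.

**Algorithm 1.** Lemma B.1 with $Z=0$ gives (U1), (U2) and the first half of (U3). For $p_i\le h$, independence gives $\mathbb E[v_i\mathbf 1_{i\notin L}]\lesssim h\Pr[x_i>0]\le p_i$. For $\xi>t\ge1$, we have $\xi e^{-\xi/2}\le2te^{-t/2}\le2/\ln d$, which is (U4).

**Algorithm 1′.** Use Lemma B.1(b) with $Z=0$ and with $(n',1/n')$ in place of $(n,h)$. The choice $n'=2(1-\beta)n$ gives (U2). The choice $n'=2\beta n$ gives (U1), since
$$1/\beta\lesssim\ln(1+d)\le\ln(1+s)+d-s\le nR.$$
Condition (U3) holds because $\mathbb Eu_i\le p_i+2/n$ and $\mathbb E[v_i\mathbf 1_{i\notin L}]=p_i$. For (U4), the quantity $\xi e^{-(1-\beta)\xi}$ is at most $e\cdot te^{-t}$ when $t<\xi\le1/\beta$, and is $\lesssim1/\xi<\beta$ when $\xi>1/\beta$. Both bounds are $\lesssim1/\ln d$. ∎

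**Remark D.3.** The condition $te^{-t}\le1/\ln d$ does not suffice for Algorithm 1. Let $d\to\infty$, and let $t>1$ solve $te^{-t}=1/\ln d$. Take $p$ uniform on $k=\lfloor\sqrt d\rfloor$ symbols, and $n=k\lceil t+1\rceil$.

Every $q$ in either neighborhood, including the larger $N_{\rm stat}$ of [YFT25], has $q_i\le2p_i$ on the support of $p$ and mass at most $t/n$ off it. So the fixed output $\frac12(p+\mathrm{Unif}[d])$ has loss at most $\ln4+\frac tn\ln(2d)=O(1)$.

Under Algorithm 1, each support symbol lands in $L$ with probability $\gtrsim e^{-t/2}$, and its output mass then has conditional mean $O(t/d)$. By convexity of $D$, its conditional expected loss is $\gtrsim p_i\ln d$. The risk is therefore $\gtrsim e^{-t/2}\ln d=\sqrt{(\ln d)/t}\to\infty$.
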